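# Global convergence of the untruncated nonmonotone Hestenes–Stiefel algorithm for piecewise linear-quadratic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abouyee Mehrizi and Ghanbari minimize a nonsmooth convex function by applying a Hestenes–Stiefel (HS) method with nonmonotone backtracking to its Moreau–Yosida regularization. Their analysis needs a strongly monotone gradient, which typical nonsmooth problems do not provide. We prove that, with exact proximal points, this hypothesis can be dropped for every convex piecewise linear-quadratic function with a nonempty bounded solution set, provided that the weight of the maximum term in the line search stays bounded away from one. The HS parameter is not truncated (we read 0/0 as 0), and no curvature condition is imposed. For polyhedral functions the rate is R-linear if the first trial step is smaller than the regularization parameter. Examples in the plane show that convergence can fail if the weight equals one, if the function is merely convex, or if the proximal points have arbitrarily small errors.

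Keywords: Nonsmooth convex optimization, Conjugate gradient method, Piecewise linear-quadratic function, Nonmonotone line search, Global convergence

2020 MSC: Primary 90C25; Secondary 65K05

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is proper, closed and convex. In many applications $f$ is *piecewise linear-quadratic* (PLQ): its domain is a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most two. Linear and convex quadratic programs, $\ell_1$ and $\ell_\infty$ regression, the lasso and support vector machines are of this type.

Conjugate gradient (CG) methods can be applied to (1.1) through the Moreau–Yosida regularization. Their convergence is usually derived from a bound $\|d_k\|\le C\|g_k\|$ of the direction by the gradient. Yuan et al. [15] build this bound into the method by changing a denominator, and Jauny and Kumar [12] do so by truncating the CG parameter. Abouyee Mehrizi and Ghanbari [1] keep the HS parameter [11] unchanged, in a two-term direction of the kind studied by Cheng [6] and Zhang [16]. They combine it with the nonmonotone line search of Amini et al. [2], and obtain the bound from a strong monotonicity hypothesis [1, (4.3)]. This hypothesis already fails on the large level sets of $f(x)=\|x\|_1$.

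The published results that we know for untruncated descent HS methods with Armijo steps have the same restriction: Cheng and Zhang [7] and Chen et al. [5] assume uniform convexity. The counterexamples of Powell [13] and Diao [8], on the other hand, are nonconvex.

This leaves a natural question. *Does the algorithm of [1] converge on the standard nonsmooth convex problems, whose regularizations have flat regions?* In such regions the HS denominator can be arbitrarily small, and backtracking, unlike a Wolfe search, does nothing to enlarge it. We obtain the following answer, in which $\eta_{\max}$ bounds the weight of the maximum term in the line search.

- If $f$ is PLQ with a nonempty bounded solution set, the proximal points are exact and $\eta_{\max}<1$, then every accumulation point is optimal. This holds in every dimension and from every starting point (Theorem 4.7).
- For weight one, which gives the rule of Grippo et al. [10], the algorithm can fail on a maximum of seven affine functions on $\mathbb R^2$ (Theorem 5.2).
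- For every choice of parameters, it fails on some convex function on $\mathbb R^2$. With arbitrarily small proximal errors, it can fail on a polyhedral one (Theorem 5.3).

The convergence proof does not bound $\|d_k\|$. We show that a failing run must oscillate along a limiting line, while across that line it follows a gradient flow. For PLQ functions it follows the flow so closely that $\|d_k\|$ cannot tend to infinity, which failure would require.

Section 2 collects facts about the regularization, and Section 3 states the algorithm. Convergence is proved in Section 4, the examples are given in Section 5, and Section 6 concludes.

## 2 Requirements on the regularization and on PLQ functions

For $\lambda>0$, the Moreau–Yosida regularization of $f$ is

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},$$

and the minimizer is denoted by $p(x)$. Replacing $f$ by $\lambda f$, $\lambda$ by $1$, and the first trial step $s$ by $s/\lambda$ does not change the iterates below. So **we take $\lambda=1$ in all proofs**.

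The function $F$ is convex and differentiable, and it has the same minimizers and the same optimal value $F^*$ as $f$. Its gradient $g(x)=x-p(x)$ satisfies (see [3])

$$v=g(x)\iff v\in\partial f(x-v), \tag{2.1}$$

$$\|g(x)-g(x')\|^2\le (g(x)-g(x'))^\top(x-x'). \tag{2.2}$$

**Proposition 2.1.** [14, Propositions 12.30 and 11.32] If $f$ is convex and PLQ, then so is $F$. If $\varphi(x,t)$ is convex and PLQ and $\inf_t\varphi(x,t)$ is finite for all $x$, then this infimum is a convex PLQ function of $x$.

For a finite PLQ function, $\mathbb R^n$ is covered by finitely many full-dimensional closed polyhedra on which the function is quadratic. We call them *pieces*. If the function is convex with a 1-Lipschitz gradient, the Hessian $H$ of each piece satisfies $0\preceq H\preceq I$.

The next lemma uses the lexicographic argument known from conewise linear systems [4].

**Lemma 2.2.** Let $G$ be convex and PLQ with a 1-Lipschitz gradient, and let $\bar g=\nabla G(0)$. Then some piece has a Hessian $H$ for which the curve $\xi(h)=\sum_{r\ge0}\frac{h^{r+1}}{(r+1)!}H^r\bar g$ satisfies

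$$\xi'(h)=\bar g+H\xi(h)=\nabla G(\xi(h))\qquad\text{for all small }h\ge0. \tag{2.3}$$

**Proof.** For $0<h<1$, the contraction $h\nabla G$ has a fixed point, which tends to $0$ with $h$. Some piece $Q$ contains these fixed points along a sequence $h\downarrow0$. Hence $0\in Q$ and $\nabla G(x)=\bar g+Hx$ on $Q$. Along this sequence the fixed points equal $\sum_r h^{r+1}H^r\bar g$.

If $c^\top x\ge0$ is a constraint of $Q$ that is active at $0$, the first nonzero number $c^\top H^r\bar g$, if there is one, must therefore be positive. So $\xi(h)\in Q$ for all small $h\ge 0$, which gives (2.3). □

## 3 The nonmonotone HS method to solve problem (1.1)

Write $F_k=F(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and let $P_k$ be the orthogonal projector onto $g_k^\perp$. The direction of [1] is

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}P_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k}. \tag{3.1}$$

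By (2.2), the denominator is positive unless $y_k=0$. This case is not treated in [1], and we then put $\beta_{k+1}=0$. We always have $g_k^\top d_k=-\|g_k\|^2$.

The line search test [2] is

$$F(x_k+\alpha d_k)\le R_k-\delta\alpha\|g_k\|^2,\qquad R_k=\eta_k\max_{0\le j\le m_k}F_{k-j}+(1-\eta_k)F_k, \tag{3.2}$$

where $0\le\eta_k\le\eta_{\max}\le1$, $m_0=0$ and $0\le m_k\le\min\{m_{k-1}+1,M\}$.

**Algorithm 1** (the algorithm of [1] with exact proximal points)

- **Step 0.** Choose $x_0$, $s>0$, $\rho\in(0,1)$, $\delta\in(0,\frac12)$ and $M\ge0$. Put $k=0$.
- **Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ by (3.1).
- **Step 2.** Take as $\alpha_k$ the largest of $s,s\rho,s\rho^2,\dots$ that satisfies (3.2).
- **Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We consider only infinite runs. Since $R_k\ge F_k$ and $g$ is 1-Lipschitz,

$$\alpha_k\ge\min\{s,\ 2\rho(1-\delta)\|g_k\|^2/\|d_k\|^2\}. \tag{3.3}$$

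**Lemma 3.1.** Let $\eta=\eta_{\max}$ and $W_k=\max_{0\le j\le\min\{k,M\}}F_{k-j}$. Then $W_k$ is nonincreasing, and

$$W_k-W_{k+M+1}\ge(1-\eta)^M\big[(1-\eta)(W_k-F_k)+\delta\alpha_k\|g_k\|^2\big]. \tag{3.4}$$

**Proof.** By (3.2), $W_k-F_{k+1}$ is at least the expression in brackets, so $W_{k+1}\le W_k$. For $j\ge1$, (3.2) and $W_{k+j}\le W_k$ give $W_k-F_{k+j+1}\ge(1-\eta)(W_k-F_{k+j})$. Apply this for $j=1,\dots,M$. □

## 4 Global convergence

**Assumption A.** The solution set $X^*$ of (1.1) is nonempty and bounded.

Under this assumption the level sets of $F$ are bounded, so $\{x_k\}$ is bounded by Lemma 3.1. We call a run *stalled* if

$$\inf_k\|g_k\|>0\qquad\text{and}\qquad\sum_k\alpha_k<\infty .$$

The main task is to exclude stalled runs. Until Proposition 4.6 is proved, we suppose that Assumption A holds and fix a stalled run.

We discard finitely many initial indices whenever convenient. The constants in $\lesssim$ and $O(\cdot)$ may depend on the problem and on the run, but not on any index. Put

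$$h_k=\sum_{j\ge k}\alpha_j,\qquad \chi_k=g_{k+1}^\top y_k .$$

### 4.1 The shape of a stalled run

In this subsection $f$ need not be PLQ. By (3.3), $\|d_k\|^{-2}\lesssim\alpha_k$. So $\|d_k\|\to\infty$, and therefore $\beta_{k+1}\ne0$ and $y_k\ne0$ for large $k$. Starting from a nonzero value, define $z_{k+1}=z_k/\beta_{k+1}$, and put

$$w_k=z_kd_k,\qquad e_k=P_kw_k=w_k+z_kg_k,\qquad \ell_k=\alpha_k/z_k .$$

Thus $x_{k+1}-x_k=\ell_kw_k$. From (3.1) and (2.2),

$$y_k^\top w_k=z_{k+1}\chi_k,\qquad |z_k|\,\|y_k\|^2\le\alpha_k|z_{k+1}\chi_k|,\qquad |z_k|\,\|y_k\|\lesssim\alpha_k|z_{k+1}|. \tag{4.1}$$

Moreover, $e_{k+1}=P_{k+1}w_k$ and $g_{k+1}^\top w_k=z_{k+1}\chi_k-z_k\|g_k\|^2$. Hence

$$e_{k+1}-e_k=z_ky_k+\kappa_kg_{k+1},\qquad \kappa_k=\frac{z_k(\|g_k\|^2-\|g_{k+1}\|^2)-z_{k+1}\chi_k}{\|g_{k+1}\|^2}. \tag{4.2}$$

**Lemma 4.1.** After a rescaling of $\{z_k\}$ and a translation of $\mathbb R^n$, the following hold.

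(i) $e_k$ and $w_k$ converge to a unit vector $e$. Also $z_k^2\lesssim\alpha_k\lesssim|z_k|$ and $\|y_k\|^2\lesssim\alpha_{k+1}$.

(ii) $g_k\to\bar g:=g(0)\ne0$, and $\bar g^\top e=0$.

(iii) There is a bounded real sequence $\{u_k\}$ such that

$$x_k=u_ke+\sum_{j\ge k}\alpha_jg_j+\sum_{j\ge k}(u_{j+1}-u_k)(e_{j+1}-e_j). \tag{4.3}$$

**Proof.** Let $t_k=\|P_kd_k\|$. Then $t_k/\|d_k\|\to1$, $t_k^{-2}\lesssim\alpha_k$ and $|z_k|=\|e_k\|/t_k$. Since $t_{k+1}\le|\beta_{k+1}|\|d_k\|$ and the steps are bounded, (4.1) gives

$$\|y_k\|\lesssim\alpha_k/|\beta_{k+1}|\lesssim1/t_{k+1}.$$

Also $\|e_{k+1}\|\le\|w_k\|\le2\|e_k\|$. So (4.2) yields

$$\|e_{k+1}-e_k\|\lesssim(|z_k|+|z_{k+1}|)\|y_k\|\lesssim(\alpha_k+\alpha_{k+1})\|e_k\| .$$

It follows that $\{e_k\}$ has finite total variation and a nonzero limit $e$, which we normalize. Now $|z_k|\|d_k\|\to1$, and (i) follows.

Let $u_{k+1}=u_k+\ell_k$ and $o_k=x_k-u_ke_k$. Then

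$$o_{k+1}-o_k=-\alpha_kg_k-u_{k+1}(e_{k+1}-e_k).$$

Start at an index beyond which $\|e_k\|\ge\frac34$ and the total variation of $e_k$ is at most $\frac14$. Then $\frac34|u_k|\le\|x_k\|+\|o_k\|\le C+\frac14\max_{j\le k}|u_j|$, so $\{u_k\}$ is bounded. Consequently $o_k$ converges to some $\bar o$, and summation gives (4.3) with $\bar o$ added on the right.

All accumulation points of $\{x_k\}$ therefore lie on the line $\bar o+\mathbb Re$. Since $g_k^\top e_k=0$, the gradients at these points are orthogonal to $e$. By (2.2) they coincide. Adding a constant to $u_k$, we may assume that $\bar o$ is an accumulation point, and we take it as the origin. □

Part (i) is related to the observation of Gilbert and Nocedal [9] that the directions of certain nonconvergent CG runs turn slowly. The next lemma uses the fact that Step 2 takes the *largest* acceptable trial step.

**Lemma 4.2.** $\sum_{j\ge k}|\chi_j|\lesssim h_k+\|g_k-\bar g\|$.

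**Proof.** We first show that

$$\chi_k<0\ \Longrightarrow\ |\chi_k|\lesssim\alpha_k+\alpha_{k+1}. \tag{4.4}$$

Here $\beta:=\beta_{k+1}<0$, and $|\chi_k|\lesssim\alpha_k/|\beta|$ by (4.1). So we may assume $|\beta|<1$. Then $d_{k+1}=-\theta g_{k+1}+\beta d_k$, where $\theta=1+(\chi_k-\beta\|g_k\|^2)/\|g_{k+1}\|^2$ is bounded.

The convex function $D(v)=F(x_{k+1}+v)-F_{k+1}-g_{k+1}^\top v$ satisfies $D(0)=0$, $D(v)\le\frac12\|v\|^2$ and $D(-\alpha_kd_k)\le\alpha_kd_k^\top y_k$. Hence, for $0<a\le\alpha_k/(2|\beta|)$,

$$D(ad_{k+1})\le\tfrac12D(-2a\theta g_{k+1})+\tfrac12D(2a\beta d_k)\le a^2\theta^2\|g_{k+1}\|^2+a|\chi_k| .$$

Since $\chi_k\to0$, there is a fixed $a_0>0$ such that every $a\le\min\{a_0,\alpha_k/(2|\beta|)\}$ passes (3.2) at iteration $k+1$. As $\alpha_{k+1}\to0$, we get $\alpha_{k+1}\ge\rho\alpha_k/(2|\beta|)$. This proves (4.4).

Next, $2\chi_j=\|g_{j+1}\|^2-\|g_j\|^2+\|y_j\|^2$. By Lemma 4.1, the series $\sum_{j\ge k}\chi_j$ converges and is $O(\|g_k-\bar g\|+h_k)$. Its negative terms sum to $O(h_k)$ by (4.4), and the lemma follows. □

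### 4.2 Runs on PLQ functions do not stall

Now let $f$ be PLQ, and let $Q_i$ be the pieces of $F$, with Hessians $H_i$. Call $Q_i$ *flat* if $H_ie=0$, and *curved* otherwise. Put

$$\zeta_k=\sup_{j\ge k}|z_j|,\qquad \Pi=I-ee^\top,\qquad G(x)=\min_tF(x+te).$$

Both $h_k$ and $\zeta_k$ decrease to zero. By Proposition 2.1, $G$ is convex and PLQ. Its gradient is $\Gamma(x)=g(x+te)$, where $t$ is any number with $e^\top g(x+te)=0$. We have

$$\|\Gamma(x)-\Gamma(x')\|\le\|\Pi(x-x')\|,\qquad \|g(x)-\Gamma(x)\|\lesssim|e^\top g(x)|. \tag{4.5}$$

The first inequality follows from (2.2). For the second, integrate $\|H_ie\|\lesssim e^\top H_ie$ from $x$ to $x+te$.

Note that $\Gamma(0)=\bar g$. Let $H$ and $\xi$ be given by Lemma 2.2 for this $G$. Then $He=0$ and $e^\top\xi(h)=0$.

Divide the $k$th segment $[x_k,x_{k+1}]$ into subsegments, each contained in one piece. Let $\tau_{ki}$ be the fraction assigned to $Q_i$, and put

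$$A_k=\sum_{i\text{ flat}}\tau_{ki}H_i,\qquad B_k=\sum_{i\text{ curved}}\tau_{ki}H_i,\qquad \sigma_k=\sum_{i\text{ curved}}\tau_{ki}.$$

Thus $y_k=\ell_k(A_k+B_k)w_k$.

**Lemma 4.3.** For large $k$,

$$w_k^\top A_kw_k\le z_{k+1}g_{k+1}^\top A_kw_k,\qquad \sigma_k\lesssim z_{k+1}^2, \tag{4.6}$$

$$\|g_k-\Gamma(x_k)\|+\|g_{k+1}-\Gamma(x_{k+1})\|\lesssim|\ell_k|\sigma_k\lesssim\min\{z_{k+1}^2,\ |z_{k+1}\chi_k|\}. \tag{4.7}$$

Moreover, $g(x)=\Gamma(x)=\bar g+H_ix$ on every flat piece $Q_i$ that meets the $k$th segment.

**Proof.** The first identity in (4.1) reads

$$w_k^\top(A_k+B_k)w_k=z_{k+1}g_{k+1}^\top(A_k+B_k)w_k=z_{k+1}\chi_k/\ell_k .$$

Since $w_k\to e$, we have $w_k^\top B_kw_k\ge2c\sigma_k$ for some $c>0$. So $|\ell_k|\sigma_k\lesssim|z_{k+1}\chi_k|$. Since $z_k\to0$, we also have $|z_{k+1}g_{k+1}^\top B_kw_k|\le c\sigma_k$. Therefore

$$c\sigma_k\le z_{k+1}g_{k+1}^\top A_kw_k-w_k^\top A_kw_k\le\tfrac14z_{k+1}^2\,g_{k+1}^\top A_kg_{k+1}.$$

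This proves (4.6). As $\ell_k$ is bounded, the second inequality of (4.7) follows too.

The function $e^\top g$ is constant on each flat piece, and it varies by $O(|\ell_k|\sigma_k)$ along the $k$th segment. For large $k$, a piece that meets this segment meets infinitely many segments. Since $e^\top g_k\to0$, the constant is zero on each such flat piece, so $g=\Gamma$ there. By (4.3) and closedness, the piece contains a point of $\mathbb Re$, where $\Gamma=\bar g$. This gives the last assertion.

Finally, $\sigma_k<1$, so $e^\top g$ vanishes somewhere on the $k$th segment. Now (4.5) gives the first inequality of (4.7). □

We next show that, across the limiting line, the run follows the curve $\xi$.

**Lemma 4.4.** We have

$$\sum_{j\ge k}\big(\|e_{j+1}-e_j\|+|\kappa_j|\big)\lesssim h_k\zeta_k, \tag{4.8}$$

$$\|\Pi x_k-\xi(h_k)\|\lesssim h_k\zeta_k,\qquad \|g_k-\xi'(h_k)\|\lesssim\zeta_k . \tag{4.9}$$

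**Proof.** Let $V_k$ be the sum in (4.8). By (4.1), (4.2) and Lemma 4.2,

$$V_k\lesssim\zeta_k\sum_{j\ge k}(\alpha_j+|\chi_j|)\lesssim\zeta_k(h_k+\|g_k-\bar g\|).$$

By (4.5), (4.7) and (4.3), $\|g_k-\bar g\|\lesssim\|\Pi x_k\|+z_{k+1}^2\lesssim h_k+V_k$. Since $\zeta_k\to0$, (4.8) follows.

Using (4.3), (4.7), (2.3) and $\alpha_j\lesssim\zeta_j$, we obtain

$$\Pi x_k=\sum_{j\ge k}\alpha_j\Gamma(x_j)+O(h_k\zeta_k),\qquad \xi(h_k)=\sum_{j\ge k}\alpha_j\Gamma(\xi(h_j))+O(h_k\zeta_k).$$

By (4.5), $\Delta_k=\sup_{j\ge k}\|\Pi x_j-\xi(h_j)\|$ satisfies $\Delta_k\le h_k\Delta_k+O(h_k\zeta_k)$. This gives the first estimate in (4.9). The second follows from it, (2.3), (4.5) and (4.7). □

The run may switch between flat pieces infinitely often. The following key lemma shows that the Hessians of these pieces act almost like $H$ on the vectors that matter.

**Lemma 4.5.** Let $k$ be large, let $Q_i$ be a flat piece that meets the $k$th segment, and put $E=H_i-H$. Then $E\bar g=0$, and

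$$\|Eg_j\|\lesssim\zeta_k,\qquad \|Ee_j\|\lesssim\zeta_k^2\qquad\text{for all }j\ge k. \tag{4.10}$$

**Proof.** We may assume $h_k\le\frac14$. Define the seminorm

$$N(v)=\sup_{r\ge0}\,(2h_k)^r\|EH^rv\| .$$

It satisfies

$$\|Ev\|\le N(v)\le\|v\|,\qquad N(Hv)\le\frac{N(v)}{2h_k},\qquad N(e)=0. \tag{4.11}$$

*Step 1: the gradients.* Take a point $x=(1-t)x_k+tx_{k+1}$ in $Q_i$, and put $h=(1-t)h_k+th_{k+1}>0$. The error of linear interpolation of $\xi$ at $h$ is $O((1-t)\alpha_k^2)=O(h\zeta_k)$. So $\|\Pi x-\xi(h)\|\lesssim h\zeta_k$ by (4.9). Comparing $\Gamma(x)=\bar g+H_i\Pi x$ with $\Gamma(\xi(h))=\bar g+H\xi(h)$ by means of (4.5), we get

$$\|E\xi(h)\|\lesssim h\zeta_k .$$

If $EH^r\bar g=0$ for all $r$, then $N(\bar g)=0$. Otherwise, let $m$ be the least index with $EH^m\bar g\ne0$. There are only finitely many matrices $E$, so $\|E\xi(h)\|\gtrsim h^{m+1}$ with a uniform constant. Thus $h^m\lesssim\zeta_k$. For large $k$ this forces $m\ge1$, and then $h_k^m\le h^m+m\alpha_k\lesssim\zeta_k$.

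In both cases $E\bar g=0$ and $N(\bar g)\lesssim\zeta_k$. For $j\ge k$ we have $\xi'(h_j)=\exp(h_jH)\bar g$, so (4.11) gives $N(\xi'(h_j))\le2N(\bar g)$. By (4.9),

$$N(g_j)\lesssim\zeta_k\qquad(j\ge k). \tag{4.12}$$

This proves the first estimate in (4.10).

*Step 2: the vectors $e_j$.* Put $E_j=A_j-(1-\sigma_j)H=\sum_{l\text{ flat}}\tau_{jl}(H_l-H)$ and $\Omega_k=\sup_{j\ge k}\|E_je_j\|$. Step 1, applied at index $j$, gives $\|E_jg_j\|\lesssim\zeta_j$. With (4.6) we obtain

$$z_jy_j=\alpha_j(A_j+B_j)(e_j-z_jg_j)=\alpha_j\big[He_j-z_jHg_j+E_je_j+O(\zeta_j^2)\big].$$

Let $N^*=\sup_{j\ge k}N(e_j)$. By (4.2), (4.11) and (4.12), for $j\ge k$,

$$N(e_{j+1}-e_j)\le\alpha_j\Big[\frac{N^*}{2h_k}+\frac{C\zeta_k^2}{h_k}+\Omega_k\Big]+C\zeta_k|\kappa_j| .$$

Sum over $j\ge k$, and use $N(e)=0$ and (4.8). The result is $N^*\le\frac12N^*+C'\zeta_k^2+h_k\Omega_k$, so

$$\sup_{j\ge k}\|Ee_j\|\le 2C'\zeta_k^2+2h_k\Omega_k . \tag{4.13}$$

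Averaging over the flat pieces of the $k$th segment shows that $\|E_ke_k\|$ obeys the same bound. The bound is nonincreasing in $k$, so $\Omega_k\le2C'\zeta_k^2+2h_k\Omega_k$. Hence $\Omega_k\lesssim\zeta_k^2$, and (4.13) completes the proof. □

**Proposition 4.6.** If $f$ is PLQ and Assumption A holds, then no run of Algorithm 1 is stalled.

**Proof.** We derive a contradiction in each of two cases.

*Case 1: $H\bar g\ne0$.* Then $g_k^\top Hg_k$ and $g_{k+1}^\top A_kg_{k+1}$ both tend to $\bar g^\top H\bar g>0$. Put

$$r_k=\frac{g_{k+1}^\top A_kw_k}{g_{k+1}^\top A_kg_{k+1}},\qquad b_k=\frac{g_k^\top H(e_k-e)}{g_k^\top Hg_k}.$$

The Cauchy–Schwarz inequality for $A_k$ and (4.6) give $r_k^2\le z_{k+1}r_k$. Thus

$$r_k\neq0\ \Longrightarrow\ \operatorname{sgn}z_{k+1}=\operatorname{sgn}r_k\ \text{ and }\ |z_{k+1}|\ge|r_k|. \tag{4.14}$$

Each $E=H_i-H$ is symmetric and equals $EE^\dagger E$, where $E^\dagger$ is its pseudoinverse. So $|v^\top Ev'|\lesssim\|Ev\|\|Ev'\|$, and Lemma 4.5 gives

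$$g_{k+1}^\top E_ke_{k+1}=O(\zeta_k^3),\qquad g_{k+1}^\top E_kg_{k+1}=O(\zeta_k^2).$$

By (4.2), $w_k=e_{k+1}-(z_k+\kappa_k)g_{k+1}$. By (4.8), $|b_{k+1}|+|\kappa_k|\lesssim h_k\zeta_k$. Since $A_k=(1-\sigma_k)H+E_k$, it follows that

$$r_k=-z_k+b_{k+1}-\kappa_k+O(\zeta_k^3). \tag{4.15}$$

As $z_k\to0$, there are arbitrarily large $k$ with $|z_k|=\zeta_k=:\zeta$. Fix one, and let $K>k$ be the first index with $|z_K|<\zeta/2$. By (4.14) and (4.15), the signs of $z_k,\dots,z_K$ alternate, and for $k\le j<K$,

$$|z_{j+1}|\ge|z_j|-\operatorname{sgn}(z_j)\,b_{j+1}-|\kappa_j|-C\zeta^3 . \tag{4.16}$$

We sum the three error terms over $k\le j<K$. For these $j$ we have $|z_{j+1}/z_j|\le2$, so $\|y_j\|\lesssim\alpha_j$ by (4.1). Hence $|b_{j+1}-b_j|\lesssim\|e_{j+1}-e_j\|+\alpha_j\zeta$. Because the signs alternate, summation by parts and (4.8) give

$$\Big|\sum_{j=k}^{K-1}\operatorname{sgn}(z_j)b_{j+1}\Big|\le|b_K|+\sum_{j=k}^{K-1}|b_{j+1}-b_j|\lesssim h_k\zeta .$$

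Next, $\sum_j|\kappa_j|\lesssim h_k\zeta$ by (4.8). Finally, Lemma 4.1(i) gives $(K-k)\zeta^3\le4\zeta\sum_{j=k}^{K-1}z_j^2\lesssim h_k\zeta$.

So (4.16) yields $|z_K|\ge(1-O(h_k))\zeta$. For large $k$ this contradicts the choice of $K$.

*Case 2: $H\bar g=0$.* Now $\xi(h)=h\bar g$ and $\Gamma(h\bar g)=\bar g$ for small $h\ge0$. Also $A_k\bar g=0$ by Lemma 4.5. Put $q_k=g_k-\bar g$. By (4.7), $|\bar g^\top y_k|\lesssim|\ell_k|\sigma_k\lesssim|z_{k+1}\chi_k|$. Since $\chi_k=\bar g^\top y_k+q_{k+1}^\top y_k$, this and (4.1) give

$$|\chi_k|\le2\|q_{k+1}\|\|y_k\|,\qquad |z_k|\|y_k\|\le2\alpha_k|z_{k+1}|\|q_{k+1}\| . \tag{4.17}$$

Let $\Pi_0$ be the orthogonal projector onto $\{e,\bar g\}^\perp$. By (4.9), $\Pi x_k-\Pi_0x_k$ is a small positive multiple of $\bar g$. So $\|\Gamma(x_k)-\bar g\|\le\|\Pi_0x_k\|$ by (4.5). Moreover, (4.7) and (4.17) at index $k-1$ give $\|g_k-\Gamma(x_k)\|\le\frac12\|q_k\|$. Hence $\|q_k\|\le2\|\Pi_0x_k\|$.

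Apply $\Pi_0$ to (4.3), and use (4.2), (4.8) and (4.17):

$$\|q_k\|\lesssim\sum_{j\ge k}\big(\alpha_j\|q_j\|+|z_j|\|y_j\|+|\kappa_j|\|q_{j+1}\|\big)\lesssim h_k\sup_{j\ge k}\|q_j\| .$$

As $h_k\downarrow0$, it follows that $q_k=0$ for all large $k$. This contradicts $y_k\ne0$. □

### 4.3 The convergence theorems

**Theorem 4.7 (Global Convergence).** Let $f$ be convex and PLQ, let Assumption A hold, and let $\eta_{\max}<1$. For every $x_0$ and all admissible values of the other parameters, Algorithm 1 either stops at a solution or satisfies

$$F(x_k)\to F^*,\qquad f(p(x_k))\to F^*,\qquad \|g_k\|\to0,\qquad \operatorname{dist}(x_k,X^*)\to0 .$$

**Proof.** Summing (3.4) shows that $\sum_k\alpha_k\|g_k\|^2<\infty$ and $W_k-F_k\to0$. In particular, $F_k$ converges. If its limit exceeded $F^*$, boundedness of $\{x_k\}$ would give $\inf_k\|g_k\|>0$. The run would then be stalled, contrary to Proposition 4.6. So $F_k\to F^*$. The other assertions follow from $F_k=f(p(x_k))+\frac12\|g_k\|^2$ and the boundedness of $\{x_k\}$. □

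**Theorem 4.8.** In the setting of Theorem 4.7, suppose also that $f$ is polyhedral and $s<\lambda$. Then $\sup_k\|d_k\|/\|g_k\|<\infty$, and $x_k$ converges R-linearly to a solution.

**Proof.** The map $\partial f$ takes finitely many closed sets as values, so sufficiently small subgradients occur only on $X^*$. By (2.1) and Theorem 4.7, $p_k=p(x_k)$ lies in $X^*$ for large $k$. It is then the projection of $x_k$ onto $X^*$, and $F_k-F^*=\frac12\|g_k\|^2$. Put

$$T_k=\frac{\|d_k\|^2}{\|g_k\|^2},\quad r=\frac{\|g_{k+1}\|}{\|g_k\|},\quad m=\frac{g_{k+1}^\top y_k}{\|g_{k+1}\|\|g_k\|},\quad w=\frac{g_{k+1}^\top d_k}{\|g_{k+1}\|\|g_k\|}.$$

The vector $p_{k+1}-p_k=\alpha_kd_k-y_k$ has a nonnegative inner product with $g_{k+1}$ and a nonpositive one with $g_k$. Hence $\alpha_kw\ge m$ and $g_k^\top g_{k+1}\ge(1-s)\|g_k\|^2$. The latter implies $r\ge1-s$ and $r-1\le m\le r$. Monotonicity of the gradient of $\operatorname{dist}(\cdot,X^*)$ gives $v:=w+1\ge0$.

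If $y_k=0$, then $T_{k+1}=1$. Otherwise, (3.1) gives

$$T_{k+1}-1=\frac{m^2}{(1+rw)^2}(T_k-w^2).$$

If $m\ge0$, then $1+rw\ge1+m^2\ge2m$, so $T_{k+1}\le1+T_k/4$. If $m<0$, then $\frac{|m|}{1+rw}\le\frac{1-r}{1-r+rv}\le\frac1{1+rv}$, so

$$T_{k+1}-1\le\frac{T_k-1+2v}{1+2rv}\le\max\Big\{T_k-1,\ \frac1{1-s}\Big\}.$$

Thus $T_k$ is bounded, and $\inf_k\alpha_k>0$ by (3.3). The right side of (3.4) is now at least a fixed positive multiple of $W_k-F^*$. So $W_k-F^*$, $\|g_k\|$ and $\|x_{k+1}-x_k\|$ tend to zero R-linearly. □

## 5 Necessity of the assumptions

The examples live in $\mathbb R^2$, and the auxiliary symbols of Section 4 are now free. Let $J(v_1,v_2)=(-v_2,v_1)$. We construct each run from $x_1$ onwards, and attach $x_0$ by the following lemma.

**Lemma 5.1.** Let $f_1$ be finite and convex. Suppose that $g_k\in\partial f_1(p_k)$, where $p_k=x_k-g_k$, for $k\ge1$. Suppose also that $g_1\neq 0$ and

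$$d_1=-g_1+\frac{ab}{a+a^2+b^2}Jg_1,\qquad a>0 .$$

Put $g_0=(1+a)g_1+bJg_1$, $x_0=x_1+sg_0$ and $p_0=x_0-g_0$, and assume that

$$g_0^\top p_k-f_1(p_k)\le g_0^\top p_0-f_1(p_0)\qquad(k\ge1). \tag{5.1}$$

Then the regularization $F$ of $f=\max\{f_1,\ f_1(p_0)+g_0^\top(\cdot-p_0)\}$ has gradient $g_k$ at $x_k$ for all $k\ge0$. It is at least the regularization of $f_1$, with equality at $x_1,x_2,\dots$. Moreover, (3.1) maps $d_0=-g_0$ to $d_1$.

**Proof.** We have $f\ge f_1$, with equality at every $p_k$. So $g_k\in\partial f(p_k)$ for all $k\ge 0$, and (2.1) applies. Finally, $\beta_1=-a/(a+a^2+b^2)$ and $P_1d_0=-bJg_1$. □

### 5.1 Failure of the max-type line search

**Theorem 5.2.** Let $s=\lambda$, $\eta_k\equiv1$ and $m_k=M=1$ for $k\ge1$. For all admissible $\rho$ and $\delta$, there are a coercive maximum $f$ of seven affine functions on $\mathbb R^2$ and a point $x_0$ for which Algorithm 1 has $\inf_k\|g_k\|>0$.

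**Proof.** Let $U$ be the counterclockwise rotation by $60^\circ$, and let $f_1(x)=\max_i\,(1,1/\sqrt3)\,U^ix$ be the hexagonal norm. Its regularization is invariant under $U$. For $\tau>1$ and $|\nu|<1/\sqrt3$,

$$p(\tau,\nu)=(\tau-1,0),\qquad g(\tau,\nu)=(1,\nu),\qquad F(\tau,\nu)=\tau+\tfrac12(\nu^2-1).$$

We work near $\tau_*=19/6$ and $\nu_*=\sqrt3/6$.

*Step 1: two iterations.* Start at $X=(\tau,\nu)$ with the direction $d=(-1-\nu^2-\nu\epsilon,\ \epsilon)$, where $\epsilon>0$ is small. A unit step leads to $Y=X+d$. There the gradient is $g_Y=(1,\nu+\epsilon)$, and the HS parameter is $(\nu+\epsilon)/\epsilon$. So the new direction is $v/\epsilon$, where $v=v(\nu,\epsilon)$ extends smoothly to $\epsilon=0$ with $v(\nu,0)=\nu^2(-\nu,1)$.

Let a step of size $L\epsilon$ lead to

$$U(\tau',\nu')=X+d+Lv, \tag{5.2}$$

with $(\tau',\nu')$ near $(\tau_*,\nu_*)$. The gradient there is $g'=U(1,\nu')$. Let $d'$ be the next direction, and let $\epsilon'$ be the second component of $U^{-1}d'$. Since $g'^\top d'=-\|g'\|^2$, the vector $U^{-1}d'$ has the same form as $d$, with $(\nu',\epsilon')$ in place of $(\nu,\epsilon)$.

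Formula (3.1) does not depend on the length of the previous direction. So $\epsilon'=\mathcal E(\nu,\nu',\epsilon)$, where $\mathcal E$ is smooth near $(\nu_*,\nu_*,0)$, and

$$\mathcal E(\nu,\nu',0)=\frac{c_1}{c_2}\Big(1-\frac{c_1}{1+\nu'^2}\Big)-\nu',$$

$$c_1=\tfrac12(1+\nu\nu')+\tfrac{\sqrt3}2(\nu-\nu'),\qquad c_2=\tfrac{\sqrt3}2(1+\nu\nu')+\tfrac12(\nu'-\nu).$$

Here $c_1=g_Y^\top g'$ and $c_2=(Jg_Y)^\top g'$. At $(\nu_*,\nu_*,0)$ we find $\mathcal E=0$, $\mathcal E_\nu=\frac1{13}$ and $\mathcal E_{\nu'}=-\frac{14}{13}$. By the implicit function theorem, $\nu'=\mathcal N(\nu,\epsilon,\epsilon')$ locally, where $\mathcal N(\nu_*,0,0)=\nu_*$ and $\mathcal N_\nu(\nu_*,0,0)=\frac1{14}$.

Equation (5.2) determines $\tau$ and $L$ as smooth functions of $(\tau',\nu,\nu',\epsilon)$ that are affine in $\tau'$. For $\epsilon=0$ they are

$$\tau=1+\tfrac12(1+\sqrt3\nu)\tau'+\tfrac12(\nu-\sqrt3)\nu',\qquad L=\frac{\sqrt3\tau'+\nu'}{2\nu^2}.$$

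At $(\tau_*,\nu_*,\nu_*,0)$ we have $\tau=\tau_*$ and $L=20\sqrt3$. The derivatives of $\tau$ with respect to $\tau'$, $\nu$ and $\nu'$ are $\frac34$, $\frac{5\sqrt3}3$ and $-\frac{5\sqrt3}{12}$ there.

*Step 2: an exact orbit.* Let $\mu>0$ be small, and choose powers $\bar\alpha_j$ of $\rho$ with $\bar\alpha_j\le\mu^214^{-2j}$ for $j\ge0$. For a sequence $(\epsilon_j)$ in the compact convex set $\mathcal K=\prod_j[0,\bar\alpha_j]\subset\ell^\infty$, put

$$\nu_0=\nu_*+\mu,\qquad \nu_{j+1}=\mathcal N(\nu_j,\epsilon_j,\epsilon_{j+1}).$$

Equation (5.2) expresses $\tau_j$ as an affine function of $\tau_{j+1}$ with slope near $\frac34$. So it has a unique bounded solution $(\tau_j)$, which in turn determines $(L_j)$.

By induction, $14^j(\nu_j-\nu_*)/\mu$ changes by $O(\mu14^{-j})$ at step $j$. Summing these changes, and then the geometric series for $\tau_j$, gives

$$\nu_j-\nu_*=14^{-j}\mu(1+O(\mu)),\qquad \tau_j-\tau_*=14^{-j}\mu(c+O(\mu)), \tag{5.3}$$

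where $c=\big(\frac{5\sqrt3}3-\frac{5\sqrt3}{168}\big)\big/\big(1-\frac3{56}\big)>0$.

Since $L_j>1$, the continuous map $(\epsilon_j)\mapsto(\bar\alpha_j/L_j)$ sends $\mathcal K$ into itself. By Schauder's theorem it has a fixed point, for which $\epsilon_j>0$ and $L_j\epsilon_j=\bar\alpha_j$. The corresponding points $x_{2j+1}=U^jX_j$ and $x_{2j+2}=U^jY_j$ follow (3.1), with step sizes $1$ and $\bar\alpha_j$ in turn.

*Step 3: the line search.* We have $F(Y_j)-F(X_j)=-(1+\nu_j^2)+\epsilon_j^2/2$, so the unit step is accepted at $X_j$.

At $Y_j$ the reference value is $F(X_j)$. By (5.3), $F(X_j)-F(X_{j+1})\gtrsim14^{-j}\mu$, so $\bar\alpha_j$ passes (3.2) if $\mu$ is small. By convexity, every longer trial step has value at least

$$F(Y_j)+\rho^{-1}\big(F(X_{j+1})-F(Y_j)\big)=F(X_j)+\tfrac{13}{12}(\rho^{-1}-1)+O(\mu),$$

and is rejected.

*Step 4: the starting point.* We have $d_1=-g_1+(\nu_0+\epsilon_0)Jg_1$. Apply Lemma 5.1 with $a=1$ and with the root $b$ of $b/(2+b^2)=\nu_0+\epsilon_0$ near $\sqrt3-1$. Here $p_0=x_1$, and $g_0\approx(1.7887,1.3094)$ for small $\mu$.

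The right side of (5.1) then exceeds $2.70$. For $k\ge1$ we have $f_1(p_k)=\|p_k\|\le\frac{13}6+O(\mu)$, so the left side is at most $(\|g_0\|-1)\|p_k\|<2.64$. The unit step at $x_0$ is accepted because $F_1\le F_0-\frac12\|g_0\|^2$. By the lemma, the decisions in Step 3 are unchanged. Thus $\|g_k\|\ge1$ for all $k$. □

By Theorem 4.7, every constant weight $\eta<1$ restores convergence on this example.

### 5.2 Failure for general convex functions and for inexact proximal points

The inexact version in [1] may replace $p(x_k)$ by any $p_k$ with

$$f(p_k)+\tfrac12\|p_k-x_k\|^2\le F(x_k)+\varepsilon_k . \tag{5.4}$$

It uses the left side as the function value and $x_k-p_k$ as the gradient.

**Theorem 5.3.** Fix any admissible parameters.

(i) There are a finite coercive convex function on $\mathbb R^2$ and a point $x_0$ for which Algorithm 1 has $\inf_k\|g_k\|>0$.

(ii) For every positive sequence $\{\varepsilon_k\}$, there are a finite coercive polyhedral function on $\mathbb R^2$ and an inexact run satisfying (5.4) with $\inf_k\|g(x_k)\|>0$.

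In both cases all HS denominators are positive.

**Proof.** Fix $0<\gamma<\min\{s,1\}/4$. We choose first a large $\ell$ and then a small $\mu>0$. Constants in $O(\cdot)$ may depend on $\ell$, but not on $\mu$ or $k$. Put $\alpha_0=\alpha_1=s$ and $z_1=(1+2\gamma)/\gamma$, and let

$$\alpha_k=s\rho^{k-2},\qquad z_k=(-1)^{k+1}\alpha_k/\ell\qquad(k\ge2).$$

The signs of $z_k$ alternate, and $|z_{k+1}/z_k|$ takes at most two values, both in $(0,1)$. Choose $0<b_k\le\mu\alpha_k$ with $b_{k+1}\le b_k/2$.

*Step 1: the directions.* For $k\ge1$ and $|a_k|\le2b_k|z_k|$, put $g_k=(a_k,1+b_k)$. Let $d_k$ have first component $1/z_k$ and satisfy $g_k^\top d_k=-\|g_k\|^2$. Its second component is $-1+O(b_k)$.

Define $\beta$ by $P_{k+1}d_{k+1}=\beta P_{k+1}d_k$. Then $\beta=(z_k/z_{k+1})(1+O(b_k))$, and $\beta d_k-g_{k+1}$ is a multiple of $(1,-\nu_k)$, where

$$\nu_k=z_k+z_{k+1}+O(b_k|z_k|).$$

Hence $\beta d_k^\top y_k=g_{k+1}^\top y_k$ holds if

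$$a_k=a_{k+1}+(b_k-b_{k+1})\nu_k .$$

Since $|\nu_k|\le|z_k|$, the right side defines a continuous self-map of $\prod_k[-2b_k|z_k|,\,2b_k|z_k|]$. Take a fixed point, by Schauder's theorem. Then

$$-y_k=(b_k-b_{k+1})(\nu_k,1),\qquad d_k^\top y_k=(b_k-b_{k+1})\big(|z_{k+1}/z_k|+O(\mu)\big)>0,$$

so (3.1) holds for $k\ge1$.

*Step 2: the function.* Put $x_1=0$, $x_{k+1}=x_k+\alpha_kd_k$ and $p_k=x_k-g_k$. We have

$$(\nu_k,1)(p_r-p_{r+1})=\alpha_r\big(1-\nu_k/z_r+O(\mu)\big).$$

For $r\le k$ this is positive, because $|\nu_k/z_r|\le|\nu_k/z_k|$ stays uniformly below $1$. Its sum over $k<r<j$ is nonnegative, because $\sum_{k<r<j}\alpha_r/z_r$ is zero or has the sign opposite to that of $\nu_k$. Therefore $-y_k^\top(p_j-p_{k+1})$ is positive for $1\le j\le k$ and nonpositive for $j>k$.

Let $S=[-\ell-c,c]\times[-c,c]$, and let $\operatorname{dist}_1$ denote the $\ell_1$ distance. The constant $c$, independent of $\ell$, is taken so large that $S$ contains all the points $x_k$, $p_k$ and $x_k-(0,1)$, including those for $k=0$ defined below. Writing $x^{(2)}$ for the second coordinate, put

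$$f_0(x)=x^{(2)}+2\operatorname{dist}_1(x,S),\qquad f_1(x)=f_0(x)+\sum_{k\ge1}\max\{0,-y_k^\top(x-p_{k+1})\}.$$

Both functions are finite, convex and coercive, and $g_j=(0,1)-\sum_{k\ge j}y_k\in\partial f_1(p_j)$.

Apply Lemma 5.1 with $a=-b=\gamma+O(\mu)$, chosen to match $d_1$. Then $g_0=(\gamma,1+\gamma)+O(\mu)$. The right side of (5.1) exceeds the left side by

$$\gamma\,(1,1)(p_0-p_k)+O(\mu)\ge\gamma\big(s+2(s-1)\gamma\big)+O(\mu)\ge\gamma s/4 . \tag{5.5}$$

Let $f$ be the resulting function.

*Step 3: the line search.* By convexity, $F_{k+1}-F_k\le\alpha_kg_{k+1}^\top d_k$. This equals $-\alpha_k(\|g_k\|^2+O(\mu))$ for $k\ge1$. For $k=0$ it equals $-s(1+\gamma+O(\mu))<-\frac s2\|g_0\|^2$. So every $\alpha_k$ passes (3.2).

For $k\le2$, $\alpha_k$ is the first trial. For $k\ge3$, the trial point $x_k+\rho^{-1}\alpha_kd_k$ has distance at least $(\rho^{-1}-1)\ell-c'$ from $S$ and second coordinate at least $-c'$, with $c'$ independent of $\ell$. Since $f\ge f_0$ and $f_0$ is 4-Lipschitz, $F\ge f_0-8$. Also $F(x_0)$ is bounded independently of $\ell$. For large $\ell$, the value at this trial point therefore exceeds $F(x_0)\ge R_k$. By convexity, so do the values at all longer trials. This proves (i).

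*Step 4: the inexact run.* Use instead the polyhedral function $f=\max\{f_0,\ f_0(p_0)+g_0^\top(\cdot-p_0)\}$. Then $p(x_0)=p_0$. For $k\ge1$, the margin in (5.5) shows that $f(x)=x^{(2)}$ at $x=p_k$ and at $x=x_k-(0,1)$. Hence $g(x_k)=(0,1)$, and

$$f(p_k)+\tfrac12\|p_k-x_k\|^2=F(x_k)+\tfrac12(a_k^2+b_k^2).$$

So (5.4) holds if the $b_k$ are chosen small enough.

For $k\ge1$, the reported values decrease by $\alpha_k(1+O(\mu))$. For $k=0$, they decrease by at least $s(1+\gamma)+O(\mu)$. Thus the same steps are accepted. Approximate values are never below the true ones, so the longer trials are still rejected. This proves (ii). □

In particular, the strong monotonicity hypothesis behind [1, Theorem 4.4] cannot simply be omitted for general convex functions.

## 6 Conclusions and future works

With exact proximal points and $\eta_{\max}<1$, the untruncated nonmonotone HS algorithm solves every convex PLQ problem with a nonempty bounded solution set. Each of the three conditions (exactness, $\eta_{\max}<1$ and the PLQ structure) is needed, in the sense that the theorem becomes false when it is removed.

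We have not determined whether Theorem 4.7 extends to semialgebraic convex functions, or whether the linear rate of Theorem 4.8 holds for all PLQ functions and all first trial steps.

## References

[1] A. Abouyee Mehrizi and R. Ghanbari, *A non-monotone Hestenes-Stiefel conjugate gradient algorithm for nonsmooth convex optimization*, Int. J. Nonlinear Anal. Appl. **15** (2024), no. 3, 11–20.

[2] K. Amini, M. Ahookhosh, and H. Nosratipour, *An inexact line search approach using modified nonmonotone strategy for unconstrained optimization*, Numer. Algorithms **66** (2014), 49–78.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] M.K. Çamlibel, J.-S. Pang, and J. Shen, *Conewise linear systems: Non-Zenoness and observability*, SIAM J. Control Optim. **45** (2006), 1769–1800.

[5] F. Chen, J. Zhang, J. Ye, and Z. Chen, *A descent modified HS conjugate gradient method with an optimal property*, RAIRO Oper. Res. **57** (2023), 541–550.

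[6] W. Cheng, *A two-term PRP-based descent method*, Numer. Funct. Anal. Optim. **28** (2007), 1217–1230.

[7] W. Cheng and Z. Zhang, *A truncated descent HS conjugate gradient method and its global convergence*, Math. Probl. Eng. **2009** (2009), Article 875097.

[8] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[9] J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. **2** (1992), 21–42.

[10] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. **23** (1986), 707–716.

[11] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards **49** (1952), 409–436.

[12] Jauny and G. Kumar, *A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems*, arXiv:2608.11689, 2026.

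[13] M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Math. **1066**, Springer, Berlin, 1984, 122–141.

[14] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] G. Yuan, Z. Wei, and G. Li, *A modified Polak–Ribière–Polyak conjugate gradient algorithm for nonsmooth convex programs*, J. Comput. Appl. Math. **255** (2014), 86–96.

[16] L. Zhang, *New versions of the Hestenes-Stiefel nonlinear conjugate gradient method based on the secant condition for optimization*, Comput. Appl. Math. **28** (2009), 111–133.
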